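\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rh}{\mathbf{\hat{R}}}

\title{A Short Proof of the Boundedness Criterion for Nested Removal of Strictly Dominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crescenzi (2026) characterizes, in terms of complete boundedness, the games in which the nested and the universal removal of strictly dominated strategies have the same outcomes, and those in which they have the same elimination sequences. We give a shorter, self-contained proof of both theorems in their original setting: arbitrary sets of players and strategies, strict dominance by pure strategies, and elimination sequences of any ordinal length. The proof places the set of strategies that the nested procedure can remove between two sets whose equality defines complete boundedness. We also shorten the proof of his theorem on the procedure of Gilboa, Kalai and Zemel, replacing its recursive construction with one formula.

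\bigskip
JEL CLASSIFICATION: C70, C72
\end{abstract}

\section{Introduction}

When strictly dominated strategies are removed round after round, one has to decide whether a discarded strategy can still be used to discard others. The \textit{universal} procedure allows this and the \textit{nested} procedure does not. In an infinite game the decision can change the outcome. Suppose, in a variant of an example of \citet{DS}, that a player names a natural number and is paid that amount. Either procedure may begin by removing every number except $0$. The nested procedure must then stop, whereas the universal one goes on to remove $0$.

When does the decision not matter? \citet{C} answers this question for arbitrary normal-form games, with dominance by pure strategies and transfinite elimination. Call a reduction of the game completely bounded if each of its dominated strategies has an undominated dominator. The procedures have the same outcomes exactly when every nested outcome is completely bounded. They have the same elimination sequences exactly when every reduction reached by the nested procedure, or equivalently by the universal one, is completely bounded.

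We give a short proof of these two theorems. To a reduction $R$ we attach three sets of its strategies: those with an undominated dominator, those with a dominator in $R$, and those with any dominator. At every stage of either procedure these sets satisfy, in that order,
\[
B(R)\subseteq N(R)\subseteq U(R).
\]
Complete boundedness says that the outer two are equal. At a nested outcome the middle set is empty, so complete boundedness says that the universal procedure has stopped too. This gives the first theorem. At any other stage complete boundedness forces $N(R)=U(R)$, so the procedures allow the same steps. This gives one direction of the second theorem. For the other direction we postpone the removal of one dominated strategy until the player's other dominated strategies are gone. The proofs rely on no result from the literature on iterated dominance.

\paragraph*{Related work.} Theorems \ref{thm:outcomes}, \ref{thm:classes} and \ref{thm:GKZ} are due to \citet{C} and keep his numbering. Our contribution is to simplify their proofs, and several ingredients are borrowed. Boundedness goes back to \citet{J}. It was applied to iterated dominance by \citet{DS} and by \citet{A}, who shows that the existence of undominated dominators makes dominance within the current game agree with dominance within the original one. The set $B(R)$ is akin to the boundedly dominated strategies of \citet{HQQ}. Order independence of the universal procedure is due to \citet{CLL}, and we prove it by the standard monotonicity argument \citep[Lemma 1 and Theorem 1]{A}. From Crescenzi's proof we keep two ideas: undominated strategies survive, and a strategy can be removed after its dominators. \citet{M} gives sufficient conditions for the equivalence under several solution concepts; we know that work only through the account in \citet{C}.

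\paragraph*{Paper structure.} Section \ref{sec:model} fixes notation and Section \ref{sec:results} proves the two main theorems. Section \ref{sec:GKZ} turns to the procedure of \citet{GKZ}. Its proofs are in the Appendix and are not needed for the main theorems. Section \ref{sec:discussion} compares our argument with the original.

\section{Model}\label{sec:model}

\subsection{Reductions and dominance}

Fix a game with a set $I$ of at least two players, non-empty strategy sets $A_i$, and payoff functions $u_i\colon A=\prod_{j\in I}A_j\to\mathbb{R}$. All these sets may have any cardinality, and we assume the axiom of choice. We label strategies so that the sets $A_i$ are pairwise disjoint.

A \textbf{reduction} is a product set $R=\prod_{i\in I}R_i\subseteq A$, also written $R_i\times R_{-i}$. A non-empty reduction determines its factors, and their elements are the \textbf{strategies of $R$}. The empty reduction has no strategies. For a set $X$ of strategies, put $R-X=\prod_{i\in I}(R_i\setminus X)$.

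Let $R\neq\emptyset$ and $a,b\in A_i$. We say that $b$ \textbf{dominates} $a$ \textbf{at} $R$, and write $a\prec_R b$, if $u_i(a,x)<u_i(b,x)$ for all $x\in R_{-i}$. A strategy in $A_i$ is \textbf{dominated at} $R$ if some member of $A_i$ dominates it there, and \textbf{undominated at} $R$ otherwise. Dominance persists when the reduction shrinks:
\begin{equation}\label{eq:persist}
\text{if } a\prec_R b \text{ and } \emptyset\neq S\subseteq R, \text{ then } a\prec_S b.
\end{equation}
Define
\begin{align*}
N(R)&=\{\text{strategies of $R$ dominated at $R$ by a strategy of $R$}\},\\
U(R)&=\{\text{strategies of $R$ dominated at $R$}\}.
\end{align*}
There is a \textbf{nested step} $R\xrightarrow{n}S$ if $S=R-X$ for some $X\subseteq N(R)$, and a \textbf{universal step} $R\xrightarrow{u}S$ if $S=R-X$ for some $X\subseteq U(R)$.\footnote{These are the two relations of \citet{C}. When $S$ is empty, any of its factorizations may justify the step. His one-player example requires this reading, since there the dummy opponent keeps her only strategy.} Every nested step is universal.

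\subsection{Elimination sequences and maximal reductions}

A \textbf{path} of a procedure $\ell$ is a sequence $\langle R^\alpha:\alpha<\delta\rangle$, of any ordinal length $\delta>0$, that starts at $R^0=A$, takes steps $R^\alpha\xrightarrow{\ell}R^{\alpha+1}$, and has $R^\lambda=\bigcap_{\alpha<\lambda}R^\alpha$ at limit ordinals. A reduction is \textbf{terminal} if its only step leads to itself. This means $N(R)=\emptyset$ for the nested procedure and $U(R)=\emptyset$ for the universal one.

An \textbf{elimination sequence} is a path that reaches a terminal reduction. The path is constant from then on, and this final value is its \textbf{maximal reduction}. We write $\E^\ell$ for the class of elimination sequences and $\Rh^\ell$ for the set of their maximal reductions. The \textbf{range} of $\E^\ell$ is the set of all terms of its members.

Any path extends to an elimination sequence: keep taking proper steps and intersect at limits. This must end, because subsets of $A$ cannot decrease strictly through all the ordinals. Thus $\E^\ell$ is non-empty, and the paths are exactly the initial segments of its members.

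\section{Results}\label{sec:results}

We write Definition 1 of \citet{C} as an equality of sets.

\begin{definition}
Let $B(R)$ be the set of strategies of $R$ that are dominated at $R$ by a strategy that is undominated at $R$. The reduction $R$ is \textbf{completely bounded} if $B(R)=U(R)$. The class $\E^\ell$ is completely bounded if all reductions in its range are.
\end{definition}

The undominated dominator is not required to be a strategy of $R$. On a path it always is one.

\begin{lemma}\label{lem:survive}
Let $R$ lie on a universal path $\langle R^\alpha\rangle$. Then
\begin{enumerate}
\item[a)] $B(R)\subseteq N(R)\subseteq U(R)$;
\item[b)] $R$ contains every reduction $T$ with $U(T)=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We may assume $R\neq\emptyset$. A strategy missing from $R$ was dominated when it was removed, so by \eqref{eq:persist} it is dominated at $R$. Hence every undominated dominator is a strategy of $R$.

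b) The inclusion $T\subseteq R^\alpha$ holds for $\alpha=0$ and passes to intersections. It also survives a step, since by \eqref{eq:persist} a strategy of $T$ dominated at $R^\alpha$ would belong to $U(T)$.
\end{proof}

\begin{theorem}\label{thm:outcomes}
In every game, these conditions are equivalent:
\begin{enumerate}
\item[1)] $\Rh^n=\Rh^u$;
\item[2)] each member of $\Rh^n$ is completely bounded;
\item[3)] $\E^n\subseteq\E^u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma\in\E^n$ have maximal reduction $R$. Then $\sigma$ is a universal path and $N(R)=\emptyset$, so $B(R)=\emptyset$ by Lemma \ref{lem:survive}a. Therefore
\[
R\text{ is completely bounded}\iff U(R)=\emptyset\iff\sigma\in\E^u\iff R\in\Rh^u .
\]
Letting $\sigma$ vary, we see that 2) and 3) are each equivalent to $\Rh^n\subseteq\Rh^u$. This inclusion is equivalent to 1), because $\Rh^n$ is non-empty and, by Lemma \ref{lem:survive}b, any two members of $\Rh^u$ contain each other.
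\end{proof}

Equality of two classes of sequences can be tested one step at a time. This fact does not involve dominance.

\begin{lemma}\label{lem:steps}
Two procedures $p$ and $q$ satisfy $\E^p=\E^q$ if and only if they allow the same steps from every reduction in the range of $\E^p$.
\end{lemma}

\begin{proof}
Equal classes have the same paths, so the same steps can be appended to any path. Conversely, suppose the steps agree on the range of $\E^p$. If a sequence were a path of only one procedure, its first step not allowed by both would start on a path of $p$, which is impossible. So the procedures have the same paths, and the same reductions on these paths are terminal.
\end{proof}

\begin{theorem}\label{thm:classes}
In every game, these conditions are equivalent:
\begin{enumerate}
\item[1)] $\E^n$ is completely bounded;
\item[2)] $\E^u$ is completely bounded;
\item[3)] $\E^n=\E^u$.
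\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1) or 2) $\bm{\Longrightarrow}$ 3).} By Lemma \ref{lem:survive}a, $N(R)=U(R)$ throughout the range of the completely bounded class. Apply Lemma \ref{lem:steps}.

\medskip
\noindent\textbf{3) $\bm{\Longrightarrow}$ 1) and 2).} Let $R\neq\emptyset$ be in the common range, and put $M_i=R_i\setminus U(R)$. If $K$ is non-empty, $M_i\subseteq K\subseteq R_i$ and $a\in R_i\setminus K$, then
\[
R\xrightarrow{u}(K\cup\{a\})\times R_{-i}\xrightarrow{u}K\times R_{-i}\neq\emptyset .
\]
The second step removes $a$ and is nested by Lemma \ref{lem:steps}. Hence
\begin{equation}\label{eq:K}
\text{some member of $K$ dominates $a$ at $R$.}
\end{equation}
Taking $K=M_i$ for each $i$ gives $U(R)=B(R)$, provided that no $M_i$ is empty.

If some $M_i$ were empty, we would have $R\xrightarrow{u}\emptyset$, hence $R\xrightarrow{n}\emptyset$, and so $R_j\subseteq N(R)$ for some player $j$. Then $M_j=\emptyset$ and $R_j$ contains two distinct strategies. By \eqref{eq:K}, applied to player $j$ and singletons $K$, each dominates the other, which is absurd.
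\end{proof}

\subsection{Examples}

In both examples there are two players. Each chooses from her own copy of $\{0,1,2,\dots\}$ and is paid the number she chooses.

\begin{example}
Either inclusion in Lemma \ref{lem:survive}a can be strict. At the start $B(A)$ is empty, while $N(A)=U(A)$ contains every strategy. After the nested step to $R=\{0\}\times\{0\}$, the set $N(R)$ is empty and $U(R)$ is not. In particular, the procedures can agree at a reduction that is not completely bounded. This is why the proof of Theorem \ref{thm:classes} looks two steps ahead.
\end{example}

\begin{example}\label{ex:empty}
The last paragraph of that proof covers a case that the original argument passes over. To produce a step that is not nested, \citet{C} takes a strategy in $U(R)\setminus B(R)$ and removes first its dominators and then the strategy itself. For strategy $0$ of player 1 this gives
\[
A\xrightarrow{u}\{0\}\times A_2\xrightarrow{u}\emptyset .
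\]
With reductions read as subsets of $A$, the second step is nested after all, since one can instead remove all strategies of player 2. Our proof uses the step $\{0,1\}\times A_2\xrightarrow{u}\{0\}\times A_2$, which is not nested.
\end{example}

\section{The Gilboa-Kalai-Zemel formulation}\label{sec:GKZ}

\citet{GKZ} ask that a dominator outlast the round in which it is used. There is a \textbf{GKZ step} $R\xrightarrow{g}S$ if $S=R-X$ for a set $X$ of strategies of $R$, each dominated at $R$ by a strategy of $R$ outside $X$. Paths, $\E^g$ and $\Rh^g$ are defined as before.

\begin{definition}
A reduction $R$ is \textbf{locally bounded} if each member of $N(R)$ is dominated at $R$ by a strategy of $R$ outside $N(R)$. The class $\E^\ell$ is locally bounded if all reductions in its range are.
\end{definition}

\begin{theorem}\label{thm:GKZ}
In every game, $\E^g\subseteq\E^n$ and $\Rh^g=\Rh^n$, and these conditions are equivalent:
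\begin{enumerate}
\item[1)] $\E^g$ is locally bounded;
\item[2)] $\E^n$ is locally bounded;
\item[3)] $\E^g=\E^n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:GKZ}. The equivalences are another instance of Lemma \ref{lem:steps}. The equality of outcomes rests on the next statement, which is Lemma 2 of \citet{C}. We prove it in Appendix \ref{app:refine} by listing the dominators in advance and letting them act one at a time.

\begin{lemma}\label{lem:refine}
If $R\xrightarrow{n}S$, then $S$ can be reached from $R$ by an ordinal-indexed sequence of GKZ steps, with intersections at limit ordinals.
\end{lemma}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

The proof in \citet{C} is already elementary, so the gain lies in the arguments that can be dropped.

\paragraph*{Outcomes.} The original proof of Theorem \ref{thm:outcomes} uses a lemma about maximal nested reductions, a cycle of three implications, and the order independence theorem of \citet{CLL}. Here the cycle becomes one line of equivalences about a single sequence, and the three sentences proving Lemma \ref{lem:survive}b replace the cited theorem.

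\paragraph*{Sequences.} The original proof of Theorem \ref{thm:classes} obtains $\E^n\subseteq\E^u$ from Theorem \ref{thm:outcomes}. It obtains the reverse inclusion by an induction on initial segments, with limit and successor cases, in which the survival of undominated strategies is argued a second time. Here survival is proved once, Theorem \ref{thm:outcomes} is not used, and both inclusions come from the one sentence about a first disagreement in Lemma \ref{lem:steps}. That lemma also gives the equivalences in Theorem \ref{thm:GKZ}, for which the original adapts the induction again. The only addition is the paragraph that handles Example \ref{ex:empty}.

\paragraph*{GKZ steps.} The original proof of Lemma \ref{lem:refine} chooses dominators by transfinite recursion, shows by transfinite induction that the recursion can always continue, and then argues that it ends. Formula \eqref{eq:formula} below replaces all three parts.

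\subsection{Properties of dominance that the proof uses}

Section \ref{sec:results} makes no use of transitivity. It needs only persistence \eqref{eq:persist}, asymmetry, and the fact that dominance between strategies of player $i$ depends on $R$ only through $R_{-i}$. Theorems \ref{thm:outcomes} and \ref{thm:classes}, with complete boundedness defined by $B(R)=U(R)$, therefore hold for any family of relations $\prec_R$ on the sets $A_i$ that has these three properties. Our proofs use transitivity once, in Lemma \ref{lem:refine}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:GKZ}}\label{app:GKZ}

Every GKZ step is nested, and removing a single member of $N(R)$ is a GKZ step. So the two procedures have the same terminal reductions, which gives $\E^g\subseteq\E^n$ and $\Rh^g\subseteq\Rh^n$. For the reverse inclusion of outcomes, cut a nested elimination sequence off at its maximal reduction and replace each step by the sequence from Lemma \ref{lem:refine}. The result is a GKZ path that ends at the same terminal reduction.

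By Lemma \ref{lem:steps}, it remains to show that $R$ is locally bounded if and only if every nested step from $R$ is a GKZ step. We may assume $R\neq\emptyset$. If $R$ is locally bounded and $X\subseteq N(R)$, each member of $X$ is dominated by a strategy of $R$ outside $X$, so $R\xrightarrow{g}R-X$. Conversely, suppose $R\xrightarrow{g}R-N(R)$. A GKZ step empties no factor, so the set it removes is exactly $N(R)$. The defining condition of the step is then local boundedness. \qed

\subsection{Proof of Lemma \ref{lem:refine}}\label{app:refine}

Write $S=R-X$ with $X\subseteq N(R)$, and list the strategies of $R$ as $\langle b_\beta:\beta<\kappa\rangle$ in any order. For $\alpha\leq\kappa$ put
\begin{equation}\label{eq:formula}
X_\alpha=\{a\in X: a\prec_R b_\beta\text{ for some }\beta<\alpha\},\qquad T^\alpha=R-X_\alpha .
\end{equation}
Then $T^0=R$, $T^\kappa=S$, and $T^\lambda=\bigcap_{\alpha<\lambda}T^\alpha$ at limits.

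We check that $T^\alpha\xrightarrow{g}T^{\alpha+1}$ for $\alpha<\kappa$. This is trivial if $T^\alpha=\emptyset$. Otherwise take $a\in X_{\alpha+1}\setminus X_\alpha$, so that $a\prec_R b_\alpha$. If $b_\alpha$ were in $X_{\alpha+1}$, it would be dominated by some $b_\beta$ with $\beta<\alpha$, since it does not dominate itself. Transitivity would then put $a$ in $X_\alpha$. Hence $b_\alpha$ is a strategy of $T^\alpha$ that is not removed in this step, and it dominates $a$ at $T^\alpha$ by \eqref{eq:persist}. \qed

\begin{thebibliography}{9}

\bibitem[Apt(2007)]{A}
K.~R. Apt. The many faces of rationalizability. \textit{The B.E. Journal of Theoretical Economics}, 7(1), 2007. arXiv:cs/0608011.

\bibitem[Chen et~al.(2007)]{CLL}
Y.-C. Chen, N.~V. Long, and X.~Luo. Iterated strict dominance in general games. \textit{Games and Economic Behavior}, 61(2):299--315, 2007.

\bibitem[Crescenzi(2026)]{C}
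M.~Crescenzi. Nested removal of strictly dominated strategies in infinite games. \textit{Mathematical Social Sciences}, 102552, 2026. arXiv:2501.17685.

\bibitem[Dufwenberg and Stegeman(2002)]{DS}
M.~Dufwenberg and M.~Stegeman. Existence and uniqueness of maximal reductions under iterated strict dominance. \textit{Econometrica}, 70(5):2007--2023, 2002.

\bibitem[Gilboa et~al.(1990)]{GKZ}
I.~Gilboa, E.~Kalai, and E.~Zemel. On the order of eliminating dominated strategies. \textit{Operations Research Letters}, 9(2):85--89, 1990.

\bibitem[Hsieh et~al.(2023)]{HQQ}
Y.-D. Hsieh, X.~Qian, and C.~Qu. Iterated bounded dominance. \textit{Economics Letters}, 232:111360, 2023.

\bibitem[Jackson(1992)]{J}
M.~O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \textit{Review of Economic Studies}, 59(4):757--775, 1992.

\bibitem[Manili(2026)]{M}
J.~Manili. Work on the order independence and epistemic validity of iterated elimination procedures, 2026, as cited in Crescenzi (2026).

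\end{thebibliography}

\end{document}
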